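# The Limits of Efficient Chaining in Online Nonparametric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithmic chaining handles nonconvex Lipschitz losses for any totally bounded policy class, but in general it takes exponential time. We study what polynomial time can achieve against additive Lipschitz policies from $[0,1]^d$ to $[0,1]^p$, for which chaining has regret $O(\sqrt T)$ in every dimension. Under a sparse learning parity with noise (LPN) assumption, the best polynomial-time regret exponent is exactly $(d-1)/d$ when $p\ge d\ge2$, the same as for all Lipschitz policies. It is exactly $1-2/(d+2p)$ for even $d\ge10p-2$, where we give a matching algorithm. Both lower bounds hold unconditionally for sum-of-squares relaxations. We also prove a computational gap for second-price auctions.

**Keywords:** online learning, chaining, additive models, computational lower bounds.

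## 1. Introduction

In contextual online learning, a learner repeatedly sees a context, picks an action and pays a loss. Its regret compares its total loss with that of the best policy in a reference class. For Lipschitz losses, convex or not, Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz (2017), henceforth CGGG, showed that a tree of Hedge instances has regret bounded by Dudley's entropy integral of the class. The tree is exponentially large. For the class of all Lipschitz policies on $[0,1]^d$, $d\ge 2$, they obtain a polynomial-time version with the minimax regret $\tilde O(T^{(d-1)/d})$.

This rate is poor for large $d$, and the classical remedy is an additive model. Let $\mathcal A$ be the class of policies
$$f(x)=\frac1d\sum_{i=1}^d g_i(x_i),\qquad g_i:[0,1]\to[0,1]^p\ \text{ 1-Lipschitz}.$$
Its metric entropy is $O(1/\varepsilon)$, so Theorem 7 of CGGG gives regret $O(\sqrt T)$. With convex losses, kernel gradient descent attains this rate efficiently. With nonconvex losses, CGGG leave a choice between $\sqrt T$ in exponential time and $T^{(d-1)/d}$ in polynomial time. We ask how far the second option can be improved.

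**Our contributions.** When $p\ge d$, we show that its exponent cannot be improved at all. When $p$ is small it can, and we find the limit. For scalar actions and even $d\ge8$, the best polynomial-time exponent is $d/(d+2)$. The lower bounds allow improper learners and arbitrary polynomial running time. Table 1 collects the results.

| Losses | Dimensions | Unlimited time | Polynomial time, lower bound | Polynomial time, upper bound |
|---|---|---|---|---|
| Lipschitz | $p\ge d$ | $\frac12$ | $\frac{d-1}{d}$ (Theorem 2) | $\frac{d-1}{d}$ (CGGG) |
| Lipschitz | even $d\ge10p-2$ | $\frac12$ | $1-\frac2{d+2p}$ (Theorem 2) | $1-\frac2{d+2p}$ (Theorem 4) |
| Lipschitz | $p\le d$ | $\frac12$ | $1-\frac2{d+p}$ (Theorem 2) | $1-\frac1{\lceil d/2\rceil+p}$ (Theorem 4) |
| Auctions | even $d\ge4$ | $\le\frac23$ | $\frac d{d+2}$ (Theorem 1) | $\frac{d+2}{d+4}$ (Theorem 4) |

*Table 1: Exponents of $T$ in the regret against $\mathcal A$, for $d\ge2$. The lower bounds use the assumptions stated below. The bounds in the last two rows do not match.*

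A reduction from noisy XOR keeps a policy of resolution $1/n$ hidden for about $n^{d/2}$ rounds, which does not suffice for the tight exponents. Our main construction keeps it hidden for up to $n^{d/2+p}$ rounds, by placing secret information at every scale of the policy.

**Setting and main definitions.** An oblivious environment fixes contexts $x_t\in[0,1]^d$ and losses $\ell_t:[0,1]^p\to[0,1]$. At round $t$ the learner sees $x_t$, plays $\hat y_t$, and may then evaluate $\ell_t$ anywhere. Its regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\mathcal A}\sum_{t=1}^T\ell_t(f(x_t)).$$
Lipschitz conditions refer to sup norms, and losses are 1-Lipschitz except in auctions. There $p=1$ and the loss is one minus the revenue $\max\{y,b_t(2)\}\mathbb I_{y\le b_t(1)}$, where $b_t(1)\ge b_t(2)$ are the top two bids. As in CGGG, the seller observes the revenue and $b_t(1)$.

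The dimensions $d,p$ are constants, and $\tilde O$ hides logarithmic factors. A learner is *efficient* if it runs in time polynomial in $T$.

For the unconditional result we enlarge the comparison class. Let $\mathcal J_k$ be the linear span of the bounded functions of a Lipschitz tuple $(g_1,\dots,g_d)$ that depend on at most $k$ values $g_i(s)$. A *pseudo-policy of degree $k$* is a linear functional $\tilde{\mathbb E}$ on $\mathcal J_k$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}F^2\ge0$ for all $F\in\mathcal J_{k/2}$. Its loss at round $t$ is $\tilde{\mathbb E}\,\ell_t(f(x_t))$. Pseudo-policies form the sum-of-squares relaxation of $\mathcal A$.

**Organization of the paper.** Section 2 reviews earlier work. Section 3 gives the reduction from XOR, Section 4 the main lower bound, and Section 5 the algorithm. Proofs are in the appendices.

## 2. Related Work

Hazan and Megiddo (2007) proved the statistical lower bound $T^{(d-1)/d}$ for all Lipschitz policies. Gaillard and Gerchinovitz (2015) gave an efficient chaining algorithm for the square loss. Eldowa and Gaillard (2026) extend nonconvex chaining to two-point feedback. Their general algorithm is again inefficient, with a fast implementation for all Lipschitz policies.

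Random constraint satisfaction problems were used to prove time–sample tradeoffs for improper learning by Daniely et al. (2013). For tensor completion, see Barak and Moitra (2016) and Foster and Risteski (2019). Section 3 follows this method. Awasthi et al. (2015) show that the number of labels has a computational price in online local learning. Kireeva et al. (2024) give evidence that combining Fourier frequencies does not help efficient algorithms in group synchronization. We exploit a similar effect, but our secret must be Lipschitz, so its values cannot be drawn independently. Huh and Kandasamy (2025) prove hardness of pricing with affine policies in growing dimension. Our dimension is fixed.

Our algorithm uses online matrix prediction (Hazan et al., 2012) with the log-determinant regularizer of Christiano (2014), and the constraint reduction of Cutkosky and Orabona (2018). Our pseudo-policies are built by the method of Grigoriev (2001) and Schoenebeck (2008).

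## 3. Warmup: Hardness at a Single Scale

We start from the standard noisy XOR assumption (Feige, 2002; Alekhnovich, 2003).

**Assumption X.** *Fix $d\ge3$ and $\delta>0$. Draw $z\in\{0,1\}^n$ uniformly, and draw $\lfloor n^{d/2-\delta}\rfloor$ independent uniform tuples $(j_1,\dots,j_d)$ of distinct indices. Label each tuple by $(-1)^{z_{j_1}+\dots+z_{j_d}}$, flipped independently with probability $1/4$. Every polynomial-time algorithm has advantage $o(1)$ in distinguishing this sample from one with independent uniform labels.*

**Theorem 1.** *Let $d\ge3$ and $p=1$. Under Assumption X, no efficient learner has regret $O(T^\alpha)$ with $\alpha<(d-2)/d$ for Lipschitz losses, or with $\alpha<d/(d+2)$ for auctions. This holds even for i.i.d. data.*

Efficient learners therefore cannot escape the curse of dimensionality. For auctions, unlimited time gives $\tilde O(\sqrt{T/\varepsilon}+\varepsilon T)=\tilde O(T^{2/3})$, by running the Exp4 variant of CGGG (Appendix E) on an $\varepsilon$-cover of $\mathcal A$ from below. Theorem 1 thus gives a computational gap for auctions whenever $d\ge5$.

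## 4. Hardness at All Scales

### 4.1 The lower bound

We use a weak form of the sparse LPN assumption of Applebaum et al. (2017), which extends a conjecture of Alekhnovich (2003) to large fields.

**Assumption S.** *Consider a family of matrices $H$ with $T\to\infty$ rows over prime fields of size at most $T$. Suppose that each row has the same constant number of nonzero entries, and that any $T^{\Omega(1)}$ rows are linearly independent. Draw $z$ uniformly, and replace each entry of $Hz$ by a uniform field element, independently with probability $1/4$. Every polynomial-size circuit has advantage $o(1)$ in distinguishing the result from a uniform vector.*

This assumption is less well tested than Assumption X. Błasiok et al. (2026) refuted a binary analogue with polylogarithmic row weight, although their construction does not cover constant weight. We need it only for the random matrices of Section 4.2, and part (ii) below does not need it.

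**Theorem 2.** *Let $d\ge2$. Set $D=d/2+p$ if $d\ge10p-2$, and $D=\min\{d,(d+p)/2\}$ otherwise. Let $\alpha<1-1/D$. For Lipschitz losses:*

*(i) Under Assumption S, no efficient learner has regret $O(T^\alpha)$ against $\mathcal A$.*

*(ii) There is $\zeta>0$ such that no learner, efficient or not, has regret $O(T^\alpha)$ against pseudo-policies of degree $T^\zeta$.*

We assume $p\le d$ from now on in this section, since a loss can ignore extra action coordinates.

### 4.2 Equations that a Lipschitz policy can solve

Fix $\delta\in(0,1)$ and set
$$M=\lceil8p/\delta\rceil,\qquad \kappa=\frac{\delta}{8M(d+1)},\qquad\lambda=\frac\delta{24p}.$$
For a large integer $r$, let $n=r^M$ and $T=\lfloor n^{D-\delta}\rfloor$, and choose a prime $P\in(r^p/2,r^p]$. Write $u[m]$ for the prefix of length $m$ of a string $u\in\{0,\dots,r-1\}^M$.

There is one unknown $z_i(v)\in\mathbb F_P$ for each $i\le d$ and each nonempty prefix $v$. Row $t$ of the matrix $H$ is specified by strings $u_{t,1},\dots,u_{t,d}$ and coefficients $\omega_t\in(\mathbb F_P^*)^M$, through
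$$(Hz)_t=\sum_{m=1}^M\omega_{t,m}\sum_{i=1}^dz_i(u_{t,i}[m]).\tag{1}$$
Each row has $dM$ nonzero entries.

In the reduction, the strings encode the context and the inner sum is the $m$-th digit of the policy's action. That digit depends on only $m$ digits of each context coordinate, which makes the policy Lipschitz. The loss tests the linear form $\omega_t$ on the digits of the action.

**Proposition 3.** *For all large $r$ there is a matrix of the form (1), with $T$ rows, in which every combination of $1\le a\le n^\kappa$ rows with nonzero coefficients has more than $\lambda a$ nonzero entries.*

Such statements usually follow from expansion of the row supports, an argument that stops at $n^{d/2}$ rows. Here the coefficients must prevent the cancellations. For $D=(d+p)/2$, independent random rows suffice. For $D=d/2+p$, random rows do have short dependencies. We show that each of them contains a subconfiguration rare enough to be deleted.

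## 5. A Matching Bound through an Explicit Algorithm

**Theorem 4.** *Let $d\ge2$ and $h=\lceil d/2\rceil$. Algorithm 1 is efficient and, suitably tuned, has regret $\tilde O(T^{1-1/(h+p)})$ for Lipschitz losses, even against pseudo-policies of degree $4d$. A variant has regret $\tilde O(T^{1-1/(h+2)})$ for auctions.*

The algorithm expands the loss in a Fourier series. At each frequency, an additive policy becomes a rank-two matrix indexed by the two halves of the context. We learn each matrix by chaining over dyadic resolutions.

In this section $n=2^M$, $K=dn$ and $\mathcal K=\{0,1/K,\dots,1\}^p$. Extend a function $\phi$ on $\mathcal K$ to be even and 2-periodic in each coordinate. Its discrete Fourier coefficients $\hat\phi(j)$ are real. With $j$ ranging over $J=\{-K+1,\dots,K\}^p\setminus\{0\}$, we have
$$\phi(y)=\hat\phi(0)+\langle a(\phi),\Psi(y)\rangle,\qquad a(\phi)_j=\|j\|_2\,\hat\phi(j),\qquad\Psi(y)_j=\frac{\cos(\pi j\cdot y)}{\|j\|_2}.$$
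Let $\mathcal Q$ be the convex hull of $\Psi(\mathcal K)$. For $0\le m\le M$, set
$$\rho_{j,m}=\min\{2,\,19\|j\|_12^{-m}\},\qquad\beta_{j,m}=2\rho_{j,m}/\|j\|_2.$$

Split $x=(x',x'')\in[0,1]^h\times[0,1]^{d-h}$. Let $\mathcal E_m$ be the set of positive semidefinite matrices with diagonal at most 1, indexed by the dyadic cubes of side $2^{-m}$ of both factors. Write $X[x]$ for the entry of $X$ at the cubes containing $x'$ and $x''$.

> **Algorithm 1: FourierChain** (depth $M$, learning rate $\eta$)
>
> For $t=1,2,\dots$:
> 1. For each $j\in J$ and $m\le M$, let $X_t^{j,m}$ minimize $\frac{\eta}{\beta_{j,m}}\sum_{s<t}\tilde a_s(j)X[x_s]-\ln\det(I+X)$ over $\mathcal E_m$.
> 2. Receive $x_t$ and set $\tilde v_t(j)=\sum_m\beta_{j,m}X_t^{j,m}[x_t]$.
> 3. Let $v_t$ be the Euclidean projection of $\tilde v_t$ on $\mathcal Q$. Draw $\hat y_t\in\mathcal K$ with $\mathbb E\,\Psi(\hat y_t)=v_t$.
> 4. Set $a_t=a(\ell_t)$ and $\tilde a_t=a_t+\|a_t\|_2\,e_t$, where $e_t$ is the unit vector along $\tilde v_t-v_t$ (zero if these coincide).

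Theorems 2 and 4, with the efficient algorithm of CGGG recalled in Appendix E, give the exact exponents.

**Corollary 5.** *Under Assumption S, the infimum of the regret exponents of efficient learners against $\mathcal A$, for Lipschitz losses, is $(d-1)/d$ if $p\ge d\ge2$. It is $1-2/(d+2p)$ if $d\ge10p-2$ is even.*

We do not determine the exact exponent for the remaining pairs $(d,p)$ with $d\ge3$, or for auctions.

## Appendix A. Proof of Theorem 1

Let $m=\lfloor n^{d/2-\delta}\rfloor$, $\varepsilon=1/(dn)$ and $y_k=1/2+k\varepsilon$. Turn a tuple into the context $x=(j_1,\dots,j_d)/n$. Let every $g_i$ interpolate the values $g_i(j/n)=1/2+z_j/n$. Then $f\in\mathcal A$ and $f(x)=y_k$, where $k=\sum_iz_{j_i}$. A planted label $\sigma$ satisfies $\mathbb E[\sigma\,\mathbb I_{k=0}]=2^{-d-1}$.

*Lipschitz losses.* Take $T=m$ and $\ell_t(y)=1/2-\sigma_t(\varepsilon-|y-1/2|)^+$. Run the learner and compute
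$$Z=\frac1{\varepsilon T}\sum_t\bigl(1/2-\ell_t(\hat y_t)\bigr)\in[-1,1].$$
With uniform labels, $\mathbb EZ=0$. With planted labels, regret $o(\varepsilon T)$ gives $\mathbb EZ\ge2^{-d-1}-o(1)$. Accepting with probability $(1+Z)/2$ then contradicts Assumption X. Since $\varepsilon T=\Theta(T^{1-1/(d/2-\delta)})$ and $\delta$ is arbitrary, the first claim follows.

*Auctions.* Set $b_t(2)=0$. Let $\mu$ be the equal-revenue law on $\{0,y_0,\dots,y_d\}$ with $\mu([y_k,1])=1/(4y_k)$. Under $\mu$, every price earns at most $1/4$ in expectation, with equality at each $y_k$. Also $\mu(0)=1/2$ and $q:=\mu(y_0)=\varepsilon/(1+2\varepsilon)$.

Take $T=\lfloor m/(4q)\rfloor$ and mark each round independently with probability $2q$.

- A marked round uses the next XOR sample. The bid is $y_0$ if $\sigma_t=1$, and $0$ otherwise.
- An unmarked round uses a fresh uniform tuple. The bid is drawn independently from $\mu$ with mass $q$ removed at both $0$ and $y_0$, renormalized.

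More than $m$ rounds are marked with exponentially small probability, so this event changes the expectations below by $o(1)$.

Let $\psi(y)=\frac y2\mathbb I_{y\le1/2}$ and $Z=\frac1m\sum_{t\text{ marked}}\sigma_t\psi(\hat y_t)$. A marked round earns $(1+\sigma_t)\psi(\hat y_t)$, and the mark is independent of $\hat y_t$. The learner's expected revenue is therefore at most $T/4+m\,\mathbb EZ$. With planted labels, $f$ earns $T/4+qT2^{-d-2}=T/4+\Omega(m)$.

Regret $o(m)$ would give $\mathbb EZ=\Omega(1)$, whereas uniform labels give $\mathbb EZ=0$. This again contradicts Assumption X. Since $T=\Theta(mn)$, the second claim follows. ∎

## Appendix B. Proof of Proposition 3

Draw $2T$ rows with independent uniform strings and coefficients.

For a set $A$ of rows, an *$(i,m)$-block* is a class of rows of $A$ sharing the prefix $u_{t,i}[m]$. Let $V_m(A)$ be the number of blocks at level $m$, summed over $i$. Given $c\in(\mathbb F_P^*)^A$, a block is *satisfied* if the sum of $c_t\omega_{t,m}$ over its rows is zero, and *violated* otherwise. Violated blocks correspond exactly to the nonzero entries of the combination $c$ of the rows. Blocks of one row are always violated.

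Let $|A|=a\le n^\kappa$. There are at most $a^{adM}$ possible systems of blocks. The rows in an $(i,m)$-block agree in the $m$-th symbol of their $i$-th string, so a given system has probability at most
$$\prod_m r^{V_m-da}.\tag{2}$$
We will use $P\le n^{\delta/8}$, $a^{(d+1)M}\le n^{\delta/8}$, $3p\lambda=\delta/8$ and $P-1\ge r^p/4$. Put $\theta=2\cdot8^Mn^{-5\delta/8}$.

### B.1 The case $D=(d+p)/2$

Fix $A$, $c$ and the strings. If at most $\lambda a$ blocks are violated, then $V_m\le(d+\lambda)a/2$ for all $m$.

At level $m$, pick the coordinate with the most blocks. At least $V_m/d-\lambda a$ of them must be satisfied. They are disjoint, and each is satisfied with probability at most $1/(P-1)$. This event has probability at most $8^ar^{-p(V_m/d-\lambda a)}$, independently across levels.

Multiplying by (2), the exponent of $r$ at level $m$ is
$$(1-p/d)V_m-da+p\lambda a\le(-D+\delta/8)a.$$
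A union bound over $A$, $c$ and the system of blocks gives failure probability at most
$$\sum_{1\le a\le n^\kappa}\bigl(2TP(8a^d)^Mn^{-D+\delta/8}\bigr)^a\le\sum_{a\ge1}\theta^a=o(1).$$

### B.2 The case $D=d/2+p$, with $d\ge10p-2$

**Step 1: deleting rare configurations.** Let $N_m(A,c)$ be the number of distinct values of $(c_t\omega_{t,m})^2$ for $t\in A$. Define
$$w(A,c)=\frac1M\sum_{m=1}^M\Bigl(V_m(A)+pN_m(A,c)-\frac{d|A|}2\Bigr).$$
Call $A$ *rare* if $2\le|A|\le n^\kappa$ and $w(A,c)\le D+3\lambda|A|$ for some $c$.

Fix $c$ and a partition of $A$ into $N_m$ classes. The squares at level $m$ are constant on each class with probability at most $(2/(P-1))^{a-N_m}\le8^ar^{p(N_m-a)}$. With (2), a given system of blocks and classes has probability at most $8^{aM}n^{w-Da}$. The expected number of rare sets is therefore at most
$$\sum_{2\le a\le n^\kappa}n^D\bigl(2TP(8a^{d+1})^Mn^{-D+3\lambda}\bigr)^a\le n^D\sum_{a\ge2}\theta^a=O(n^{D-5\delta/4})=o(T).$$
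Choose an outcome with at most $T$ rare sets. Delete one row from each, and keep $T$ of the remaining rows.

Suppose that a combination $c$ of a set $S$ of $a\le n^\kappa$ kept rows violates at most $\lambda a$ blocks. Then $a\ge2$. We show that $w(S,c)\le3\lambda a$, so that $S$ is rare, a contradiction. Blocks below are blocks of $S$.

**Step 2: scores.** A *slot* is a pair $(t,i)\in S\times\{1,\dots,d\}$. Two slots $(t,i)$ and $(t',i)$ are *matched at level $m$* if $\{t,t'\}$ is a satisfied $(i,m')$-block for every $m'\ge m$. In that case
$$u_{t,i}=u_{t',i},\qquad c_t\omega_{t,m'}=-c_{t'}\omega_{t',m'}\quad\text{for all }m'\ge m.\tag{3}$$

A slot $(t,i)$ is *irregular* if, at some level, its block has at most three rows and contains a violated block of coordinate $i$. The blocks of coordinate $i$ containing a given one are nested, so at most $3\lambda a$ slots are irregular.

If the level-$m$ block of a slot has $k$ rows, its *score* at level $m$ is $1/2-1/k$, plus 1 if the slot is irregular. Irregular slots score at least $1/2$. We have the following bounds.

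(a) Every score is nonnegative, because a slot with $k=1$ is irregular.

(b) A slot unmatched at level $m$ scores at least $1/6$. Indeed, if a regular slot has $k=2$, its block can neither split nor be violated at any level $m'\ge m$, so the slot is matched.

(c) A slot unmatched at level $m$ but matched at some level $m'>m$ scores at least $1/4$ at level $m$. Indeed, if $k=3$, the third row is alone in its level-$m'$ block, so the slot is irregular.

At level $m$ the scores sum to at most $da/2-V_m(S)+3\lambda a$.

**Step 3: a forest.** At level $m$, join two rows if they have matched slots. A *node* is a pair $(m,A)$, where $A$ is a connected component of this graph. The graphs grow with $m$. The nodes thus form a forest with roots at level $M$, in which the parent of $(m,A)$ is the level-$(m+1)$ component containing $A$.

The *value* of $(m,A)$ is $p$ minus the total level-$m$ score of the slots of $A$. By (3), $N_m(S,c)$ is at most the number of nodes at level $m$. Hence
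$$M\bigl(w(S,c)-3\lambda a\bigr)\le\text{the sum of the values of all nodes}.\tag{4}$$
It remains to show that this sum is nonpositive.

Let $\nu$ be the number of slots of $A$ unmatched at level $m$. Call the node *light* if $\nu<6p$ and *heavy* otherwise. By (a) and (b), light nodes have value at most $p$, and heavy nodes at most 0.

**Step 4: a light node has more than $2M$ strict descendants.** For a light node, $d-\nu\ge4p$. This is immediate if $d\ge10p-1$. If $d=10p-2$, then $\nu\equiv d|A|\equiv0\pmod2$, so $\nu\le6p-2$. A component of one row has $\nu=d$, so $|A|\ge2$.

By (3), $V_{m'}(A)\le(d|A|+\nu)/2$ at every level $m'$. Moreover, $N_{m'}(A,c)=1$ for $m'\ge m$. For $m'<m$, it is at most the number $\Delta_{m'}$ of descendants at level $m'$. Put $\Delta=\sum_{m'<m}\Delta_{m'}$. Since $A$ is not rare,
$$d/2+p<w(A,c)\le\nu/2+p+p\Delta/M.$$
This gives $\Delta>2M$.

**Step 5: summing the values.** Call a light node *minimal* if all its strict descendants are heavy. Let $(m,A)$ be minimal, and let $m'<m$.

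At least $6p\Delta_{m'}$ slots of $A$ are unmatched at level $m'$. Fewer than $6p$ of them are also unmatched at level $m$, and these score at least $1/6$. The others score at least $1/4$, by (c). The descendants at level $m'$ therefore have total value at most
$$p\Delta_{m'}-\frac{6p\Delta_{m'}}4+\frac{6p}{12}=\frac p2(1-\Delta_{m'}).$$
Now charge $p$ for $(m,A)$ and for each of its $M-m$ ancestors. These charges, together with the values of its strict descendants, total at most
$$p(M-m+1)+\frac p2(m-1)-\frac p2\Delta<0.$$

Every light node is minimal or an ancestor of a minimal node, so it is charged. Distinct minimal nodes have disjoint sets of descendants. All nodes not yet counted are heavy. The sum in (4) is therefore nonpositive. ∎

## Appendix C. Proof of Theorem 2

**The policies.** Take $H$ from Proposition 3. Let $B=2dr$ and
$$\varepsilon=\frac1{4drB^M}=\Theta(n^{-1-1/M}).$$
Represent $\mathbb F_P$ by $\{0,\dots,P-1\}$, and let $\mathrm{dig}(s)\in\{0,\dots,r-1\}^p$ list the base-$r$ digits of $s$, least significant first. Define
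$$\xi(u)=\sum_{m=1}^Mu_mB^{-m},\qquad g_i(\xi(u))=\frac1{4r}\sum_{m=1}^MB^{-m}\,\mathrm{dig}\bigl(z_i(u[m])\bigr).$$
If $u$ and $u'$ first differ at position $m$, then
$$\|g_i(\xi(u))-g_i(\xi(u'))\|_\infty\le B^{-m}/2\le|\xi(u)-\xi(u')|.$$
Interpolate linearly between these points and extend by constants. This gives a policy $f_z\in\mathcal A$ in which each value $g_i(s)$ depends on at most $2M$ entries of $z$.

**The losses.** Let $x_t=(\xi(u_{t,1}),\dots,\xi(u_{t,d}))$ and $G=\varepsilon\{0,\dots,B^M-1\}^p$. Each $y\in G$ is uniquely of the form $\varepsilon\sum_mB^{M-m}Y_m$, with $Y_m\in\{0,\dots,B-1\}^p$. Set
$$\Phi_t(y)=\sum_{m=1}^M\omega_{t,m}\sum_{s=1}^pr^{s-1}Y_{m,s}\pmod P.$$
The point $f_z(x_t)$ lies in $G$, with $Y_m=\sum_i\mathrm{dig}(z_i(u_{t,i}[m]))$. No carries occur, because $d(r-1)<B$. Hence $\Phi_t(f_z(x_t))=(Hz)_t$.

Given labels $\sigma\in\mathbb F_P^T$, define
$$\ell_t(y)=\min\bigl\{\varepsilon/2,\ \mathrm{dist}_\infty(y,\Phi_t^{-1}(\sigma_t))\bigr\}.$$
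These losses are 1-Lipschitz and computable in polynomial time. They satisfy
$$\ell_t(f_z(x_t))=\frac\varepsilon2\,\mathbb I_{(Hz)_t\ne\sigma_t}.\tag{5}$$
At most one point of $G$ is at distance less than $\varepsilon/2$ from $\hat y_t$. For uniform $\sigma$, the label $\sigma_t$ is independent of $\hat y_t$, so every learner has
$$\mathbb E\sum_t\ell_t(\hat y_t)\ge(1-1/P)\,\varepsilon T/2.\tag{6}$$
Choose $\delta$ so small that $1-(1+1/M)/(D-\delta)>\alpha$. Then $T^\alpha=o(\varepsilon T)$.

**Part (i).** Given $\sigma$, run the learner and accept with probability $\frac2{\varepsilon T}\sum_t\ell_t(\hat y_t)$. By (6), uniform labels are accepted with probability $1-o(1)$. If the regret is $O(T^\alpha)$, then by (5) a noisy copy of $Hz$ is accepted with probability at most $1/4+o(1)$. The matrix $H$ has constant row weight, $P\le T$, and any $T^{\kappa/D}$ rows are independent. This contradicts Assumption S.

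**Part (ii).** By (6), it suffices to construct a pseudo-policy with zero loss for every $\sigma$.

Let $k=\lfloor n^\kappa\rfloor$ and $L=\lambda k/4$. The *weight* of a vector is its number of nonzero entries. By Proposition 3, a combination of at most $k$ rows with weight at most $L$ uses at most $k/4$ rows. Call a vector $v$ of weight at most $L$ *derivable* if $v=c^\top H$ for some $c$ of weight at most $k/4$. This $c$ is unique.

With $\chi(s)=e^{2\pi\mathrm is/P}$, set $\tilde{\mathbb E}\chi(v\cdot z)=\chi(c\cdot\sigma)$ for derivable $v$. Set it to 0 for the other $v$ of weight at most $L$. By linearity, this defines $\tilde{\mathbb E}$ on all functions of at most $L$ entries of $z$.

On vectors of weight at most $L/2$, the relation "$v-v'$ is derivable" is an equivalence. For transitivity, adding two representations uses at most $k/2$ rows and gives weight at most $L$, so it uses at most $k/4$ rows. Since representations add, the matrix $\bigl(\tilde{\mathbb E}\chi((v-v')\cdot z)\bigr)_{v,v'}$ is block diagonal with positive semidefinite blocks of rank one. Thus $\tilde{\mathbb E}$ is nonnegative on squares.

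Composing with the map $z\mapsto(g_1,\dots,g_d)$ gives a pseudo-policy of degree $L/(2M)$, which exceeds $T^{\kappa/D}$ for large $r$. Every multiple of a row is derivable, so $\tilde{\mathbb E}\,\mathbb I_{(Hz)_t=\sigma_t}=1$. By (5), the pseudo-policy has zero loss. ∎

## Appendix D. Proof of Theorem 4

**Fourier coefficients.** For $|s|\le K$ we have $|\sin(\pi s/2K)|\ge|s|/K$. Let $\mathbf e_1,\dots,\mathbf e_p$ be the coordinate vectors. Parseval's identity on the periodic grid gives
$$\|a(\phi)\|_2^2\le\frac{K^2}4\sum_{s=1}^p\operatorname{avg}_y\bigl(\phi(y+\mathbf e_s/K)-\phi(y)\bigr)^2.\tag{7}$$
In particular, $\|a_t\|_2^2\le p/4$ for Lipschitz losses.

**Projection.** For $v\in\mathcal Q$, the projection property gives $\langle e_t,\tilde v_t-v\rangle\ge\|\tilde v_t-v_t\|_2$. Hence
$$\langle a_t,v_t-v\rangle\le\langle\tilde a_t,\tilde v_t-v\rangle,\qquad\|\tilde a_t\|_2\le2\|a_t\|_2.\tag{8}$$

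**Matrix learners.** Let $X\in\mathcal E_m$ and $C=I+X$. The second derivative of $-\ln\det(I+X)$ in a symmetric direction $Z$ is
$$\|C^{-1/2}ZC^{-1/2}\|_F^2\ge\frac{Z_{kl}^2}{C_{kk}C_{ll}}\ge\frac{Z_{kl}^2}4\qquad\text{for all }k,l.$$
The regularizer is thus $\frac14$-strongly convex in the entrywise sup norm. By Hadamard's inequality, its range is at most the order of the matrix, which is at most $2^{mh+1}$.

Follow the regularized leader with rate $\eta'$, an $s$-strongly convex regularizer of range $R$, and gradients of dual norm $\gamma_t$ has regret at most $R/\eta'+(\eta'/s)\sum_t\gamma_t^2$ (Shalev-Shwartz, 2012). So, for all $X\in\mathcal E_m$,
$$\beta_{j,m}\sum_t\tilde a_t(j)\bigl(X_t^{j,m}[x_t]-X[x_t]\bigr)\le\frac{\beta_{j,m}^22^{mh+1}}\eta+4\eta\sum_t\tilde a_t(j)^2.\tag{9}$$

**Chaining the comparator.** Fix $f\in\mathcal A$. On a dyadic interval of length $2^{-m}$ with left endpoint $s$, let
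$$g_{i,m}=\frac1n\bigl\lfloor n\,(g_i(s)-2^{-m})^+\bigr\rfloor,$$
coordinatewise. Then $0\le g_i-g_{i,m}\le3\cdot2^{-m}$, and $f_m(x)=\frac1d\sum_ig_{i,m}(x_i)$ belongs to $\mathcal K$.

Fix $j$ and write $\pi j\cdot f_m(x)=\varphi_m(x')+\varphi_m'(x'')$ by splitting the sum over $i$. Put
$$U_m=(\cos\varphi_m,\sin\varphi_m),\qquad W_m=(\cos\varphi'_m,-\sin\varphi'_m),\qquad U_{-1}=W_{-1}=0.$$
Then $\cos(\pi j\cdot f_m)=\langle U_m,W_m\rangle$. Each phase changes by at most $6\pi\|j\|_12^{-m}$ from level $m-1$ to level $m$. Both $U_m-U_{m-1}$ and $W_m-W_{m-1}$ therefore have Euclidean norm at most $\rho=\rho_{j,m}$. Moreover,
$$\langle U_m,W_m\rangle-\langle U_{m-1},W_{m-1}\rangle=2\rho\,\Bigl\langle\tfrac1{\sqrt2}\bigl(\tfrac{U_m-U_{m-1}}\rho,U_{m-1}\bigr),\ \tfrac1{\sqrt2}\bigl(W_m,\tfrac{W_m-W_{m-1}}\rho\bigr)\Bigr\rangle.$$
The two vectors on the right have norm at most 1. They depend only on the level-$m$ cubes of $x'$ and $x''$, respectively. Their Gram matrix $X^{j,m}$ thus lies in $\mathcal E_m$, and telescoping gives
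$$\Psi(f_M(x))_j=\sum_m\beta_{j,m}X^{j,m}[x].\tag{10}$$

**Regret.** Apply (8) with $v=\Psi(f_M(x_t))$, and then (10) and (9). Since $\ell_t(f_M(x_t))\le\ell_t(f(x_t))+3/n$, we obtain
$$\mathrm{Reg}_T\le\frac\Lambda\eta+16\eta(M+1)\sum_t\mathbb E\|a_t\|_2^2+\frac{3T}n,\qquad\Lambda=\sum_{j,m}\beta_{j,m}^22^{mh+1}.\tag{11}$$
Now $\beta_{j,m}^2=O(\min\{\|j\|_2^{-2},4^{-m}\})=O(2^{-m}/\|j\|_2)$, and $\sum_{j\in J}1/\|j\|_2=\tilde O(n^{p-1})$. Hence $\Lambda=\tilde O(n^{h+p-2})$. Optimizing $\eta$ gives
$$\mathrm{Reg}_T=\tilde O\bigl(\sqrt{Tn^{h+p-2}}+T/n\bigr),$$
and we take $n\asymp T^{1/(h+p)}$.

**Pseudo-policies.** A nonnegative function of at most $2d$ values $g_i(s)$ is the square of another such function. A pseudo-policy of degree $4d$ therefore satisfies $\tilde{\mathbb E}\Psi(f_M(x_t))\in\mathcal Q$ and preserves the approximation bound $3/n$. Each Gram vector above depends on at most $2d$ values, so $\tilde{\mathbb E}X^{j,m}\in\mathcal E_m$. Since (10) is linear, the same proof gives (11).

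**Auctions.** The revenue equals $y\,\mathbb I_{y\le b_t(1)}+(b_t(2)-y)^+$. With probability $1/n$, post the price 0 instead of $\hat y_t$, which reveals $b_t(2)$. Let $E_t$ be the indicator of this event. Give the algorithm the unbiased estimate
$$1-y\,\mathbb I_{y\le b_t(1)}-nE_t\,(b_t(2)-y)^+$$
in place of $\ell_t(y)$. On $\mathcal K$, the middle term has at most one increment larger than $1/K$, and that increment is at most 1. So (7) gives $\mathbb E\|a_t\|_2^2=O(n)$.

The approximation bound still holds, because $f_M\le f$ and lowering a price by $s$ loses at most $s$. Exploration adds at most $T/n$ to (11). The regret is therefore $\tilde O(\sqrt{Tn^h}+T/n)$, and we take $n\asymp T^{1/(h+2)}$.

**Running time.** Each round solves polynomially many convex programs of polynomial size. It suffices to solve them to inverse-polynomial accuracy, setting $e_t=0$ whenever $\|\tilde v_t-v_t\|_2\le T^{-3}$. This adds $O(1)$ to the regret. ∎

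## Appendix E. The Efficient Algorithm of CGGG

CGGG note that the construction of their Section 4.3 carries over to full information. We recall the argument, since Corollary 5 uses it for vector actions.

Let $\mathcal K_m=2^{-m}\mathbb Z^p\cap[0,1]^p$. For each $m<M$, each $y\in\mathcal K_m$ and each dyadic cube $C$ of side $2^{-m-1}$, run an anytime version of Hedge on the $T_C$ rounds with $x_t\in C$. Its experts are the $O(1)$ points $y'\in\mathcal K_{m+1}$ within distance $2^{1-m}$ of $y$. Expert $y'$ follows the next-level instance for $y'$ whose cube contains $x_t$, or plays $y'$ if $m+1=M$. The learner starts from a fixed point of $\mathcal K_0$.

In each round, the expert losses of an instance lie in an interval of length $O(2^{-m})$. Its regret is thus $O(2^{-m}\sqrt{T_C})$. Rounding a Lipschitz policy at the center of each cube selects one instance and one expert per cube. Summing over them gives regret
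$$O\Bigl(\sum_{m<M}2^{-m}\sqrt{2^{md}\,T}+2^{-M}T\Bigr).$$
For $d\ge2$ and $2^M\asymp T^{1/d}$, this is $\tilde O(T^{(d-1)/d})$, and the number of instances is polynomial in $T$. ∎
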